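# Neural Collapse at Inference Time: A Sharp Limit on What Batch Normalization and Weight Decay Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Cao (2023) showed that last-layer batch normalization (BN), weight decay (WD) and near-optimal loss force Neural Collapse (NC), with bounds independent of the sample size. Their theorem describes the features that enter the loss. We determine how far it extends to the features used at inference, when population statistics replace mini-batch statistics.

With $n$ samples and a large batch size $B$, the guarantee breaks down at a loss gap of $BR/n$, where $R$ is the WD penalty at the full-batch optimum. For unrestricted width we prove matching upper and lower bounds, including the constant. The lower bound comes from an explicit example. Every model has a twin with almost the same outputs on every mini-batch, a penalty about $n/(n-B)$ times as large, and a wrong prediction on every training sample at inference. No affine inference rule avoids the obstruction at scale $B/n$, but a clipped rule does.

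## 1 Introduction

Trained classifiers often arrange their last-layer features in a rigid pattern called Neural Collapse (Papyan et al., 2020). The features of each class concentrate at one point (**NC1**). These points form a regular simplex (**NC2**) and align with the classifier weights (**NC3**). Prediction then reduces to finding the nearest class mean (**NC4**).

Pan and Cao (2023) showed that under BN and WD the value of the loss certifies this pattern, whatever the training algorithm. Their Lemma C.4 allows the data to be normalized in mini-batches. However, a network with BN computes two different functions. It uses the statistics of the current batch in training and fixed statistics at inference. The loss sees only the first function, while the second is the one deployed. We therefore ask:

1. How close to optimal must the training loss be to certify NC at inference?
2. Can a different inference rule do better?

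### 1.1 Main Results

We keep the layer-peeled objective of Pan and Cao and average it over random batches of $B$ out of $n$ samples.

**Theorem 1.1** (Informal version of Theorem 2.3). *Among models whose training loss is within $\epsilon$ of optimal, the largest possible fraction of inference-time feature variance lying within classes is*
$$\min\Big\{1,\frac{n\epsilon}{BR}\Big\}\pm O\big((\epsilon+1/B)^{1/4}\big).$$

Our contributions are as follows.

- **No guarantee independent of the sample size.** At any width, changing one sample destroys NC at inference and raises the loss by only $O(B/n)$. In a wider model, the predictions can also be prescribed.
- **A matching guarantee.** A gap $\epsilon=o(B/n)$ certifies NC at inference as $B\to\infty$, however fast $n$ grows.
- **A repair.** Median statistics followed by clipping give a guarantee that does not depend on $n$, with no change to training.

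### 1.2 Related Work

**Neural Collapse.** NC is optimal for cross-entropy when features are free variables (Lu and Steinerberger, 2022; Zhu et al., 2021). Approximate versions are known for BN (Pan and Cao, 2023), for wide networks with linear heads (Jacot et al., 2024), and for deep networks with layer normalization (Súkeník et al., 2025). Kini et al. (2023) study the effect of batching on contrastive losses. All of these results describe the features on which the loss is computed.

**Weight Decay.** At unrestricted width, WD on two consecutive layers gives a convex problem (Bach, 2017). Ergen and Pilanci (2021) used convex duality to derive NC under full-batch BN. We borrow this convex viewpoint for the mini-batch objective.

**Batch Normalization.** The mismatch between the two modes of BN is well documented (Ioffe, 2017; Wu and Johnson, 2021). Lian and Liu (2019) explain how batch statistics change the objective. Summers and Dinneen (2020) point out that BN outputs are bounded in training but not at inference. Doan et al. (2026) study how BN memorizes outliers. We know of no earlier result that identifies the loss gap at which the two modes can separate.

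The idea that rare, huge values can move a moment while escaping small samples goes back to Bahadur and Savage (1956). Our repair uses the median-of-means idea of Nemirovsky and Yudin (1983).

## 2 Theoretical Results

### 2.1 Problem Setup and Notations

There are $C\ge3$ classes of $N$ samples each, with labels $y_i$ and $n=CN$. The batch size satisfies $2\le B\le n$, and the WD parameter satisfies $0<\lambda<1/\sqrt C$. **All constants in $O(\cdot)$ depend only on $C$ and $\lambda$.**

For $S\subseteq[n]$, let $\langle x,x'\rangle_S=|S|^{-1}\sum_{i\in S}x(i)\cdot x'(i)$, with norm $\|\cdot\|_S$. For vectors indexed by samples, $\|\cdot\|$ means $\|\cdot\|_{[n]}$. Other vector norms are Euclidean. Let $\bar x_S$ and $\sigma_S(x)$ be the mean and standard deviation of $x\in\mathbb R^n$ on $S$. Its standardization on $S$ is
$$x^S=(x-\bar x_S)/\sigma_S(x),\qquad\text{with }x^S=0\text{ if }\sigma_S(x)=0 .$$

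**Training.** A model of width $d$ has free activations $x_k\in\mathbb R^n$, gains $\gamma_k\in\mathbb R$ and classifier columns $W_k\in\mathbb R^C$, for channels $k\in[d]$. Requiring $x_k\ge0$, as after a ReLU, changes nothing because BN ignores shifts. Put $a_k=\gamma_kW_k$. For a uniformly random $B$-subset $S$, the logits, penalty and loss are
$$z^S(i)=\sum_k a_kx_k^S(i),\qquad P=\frac\lambda2\big(\|\gamma\|^2+\|W\|_F^2\big),\qquad \mathcal L=\mathbb E\,F_S(z)+P .$$
Here $F_S(z)$ is the average cross-entropy $\mathrm{CE}(z^S(i),y_i)$ over $i\in S$. Let $m_d$ be the infimum of $\mathcal L$ at width $d$, and let $m_\infty=\inf_d m_d$.

**Inference.** The inference features are $h_i=(\gamma_kx_k^{[n]}(i))_{k\le d}$ and the logits are $Wh_i$. This is the rule of Ioffe and Szegedy (2015), up to a common factor $\sqrt{1-1/n}$ that affects none of our measures.

Throughout, we write
$$\mu=\lambda\sqrt C,\qquad \tau=\log\Big(1+\frac{C(1-\mu)}{\mu}\Big),\qquad R=\frac{C-1}{C}\,\mu\tau,\qquad \eta=\epsilon+\frac1B ,$$
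where $\epsilon>0$ is the loss gap. At the full-batch optimum, $\tau$ is the margin and $R$ is the penalty.

### 2.2 Measures of Neural Collapse

We center the inference features by their global mean. Following Pan and Cao, $\mathit{intra}_c$ is the average cosine between two features of class $c$, and $\mathit{inter}_{c,c'}$ is the average cosine between features of distinct classes $c,c'$. Let $\dot w_c$ be the centered $c$-th row of $W$ and $\tilde h_c$ the mean feature of class $c$. Cosines involving a zero vector are $0$.

We also use the within-class fraction of the variance,
$$V=\frac{\sum_i\|h_i-\tilde h_{y_i}\|^2}{\sum_i\|h_i\|^2},$$
with $V=1$ if the denominator vanishes. The **collapse error** $\mathcal E\le2$ is the largest of the numbers
$$1-\mathit{intra}_c,\qquad \Big|\mathit{inter}_{c,c'}+\frac1{C-1}\Big|,\qquad 1-\cos(\dot w_c,\tilde h_c),\qquad V,$$
and the fraction of samples misclassified at inference.

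### 2.3 Main Results

We begin with two examples. They apply to any model and involve no asymptotics.

**Theorem 2.1** (Separating training from inference). *Take a model of width $d$ with loss $\mathcal L$, penalty $P$ and $\gamma\ne0$. Let $\zeta>0$.*

*(a) Changing the activations of one sample gives a model with loss at most*
$$\mathcal L+\frac Bn\Big(\log C+\frac{3P}{\lambda\sqrt B}\Big)$$
*in which any two other samples have cosine at least $1-\zeta$ at inference. Moreover $V\ge\frac{n-C}{n-1}-\zeta$, even if inference applies an arbitrary affine map to each channel.*

*(b) Let $B<n$ and let $\pi:[n]\to[C]$ be any nonconstant labeling. There is a model of width $2nd+C$ whose training logits are within $\zeta$ of the original ones on every batch, and whose penalty is at most $\frac n{n-B}P+\zeta$. At inference it predicts $\pi$, and all cosines between distinct samples are within $\zeta$ of $-\frac1{n-1}$.*

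For $n=50{,}000$ and $B=128$, part (b) makes every prediction wrong at the price of $0.26\%$ of the penalty. The last sentence of part (a) covers running averages and every other way of estimating the two statistics.

To show that nothing cheaper works, we identify what the training loss controls. It is a squared error truncated at the batch size.

**Lemma 2.1** (Mini-batch BN controls a truncated error). *There is $\delta_0=\delta_0(C)>0$ with the following property. Let $f\in\mathbb R^n$ be constant on classes, with mean zero and $\|f\|\le1$. Suppose that $\mathbb E\langle f,x^S\rangle_S\ge1-\delta$, where $1/B\le\delta\le\delta_0$. Then, after an increasing affine change of $x$,*
$$\frac1n\sum_i\min\{(x(i)-f(i))^2,\,B\}=O(\delta).$$

A channel that works in training can therefore fail at inference only if it has an entry much larger than $\sqrt B$. Such an entry disables the channel on a fraction $B/n$ of the batches.

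This cost can be far smaller than the $O(1/B)$ accuracy to which we know the optimal loss. We avoid that difficulty by resetting one entry and comparing the two models directly.

**Theorem 2.2** (Fixed width). *Let $d\ge C$. Every model of width $d$ with $\mathcal L\le m_d+\epsilon$ satisfies*
$$\mathcal E=O\big(d\,(n\epsilon/B+\eta^{1/4})\big).$$
*Conversely, there is $K=K(C,\lambda)$ such that if $\epsilon\ge\frac Bn(\log C+K/\sqrt B)$, some such model has $\mathit{inter}_{c,c'}\ge1-3/N$ for all $c\ne c'$.*

When the width is unrestricted, we obtain the exact constant.

**Theorem 2.3** (Formal version of Theorem 1.1). *Let $\theta=\min\{1,n\epsilon/(BR)\}$. Every model with $\mathcal L\le m_\infty+\epsilon$ satisfies*
$$V\le\theta+O(\eta^{1/4}),\qquad \mathcal E=O(\theta+\eta^{1/4}).$$
*Some such model satisfies, for every class $c$,*
$$V\ge\theta-O(\eta^{1/4}),\qquad 1-\mathit{intra}_c\ge\theta-O(\eta^{1/4}).$$

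Thus, as $B\to\infty$ and $\epsilon\to0$, the loss certifies NC at inference **if and only if $n\epsilon/B\to0$**.

Finally, consider the following *clipped rule*. For each channel $x$, let $b$ be the lower median of $\bar x_S$ over batches, and let $s$ be the lower median of $\|x-b\|_S$. In place of $x^{[n]}$, use $(x-b)/s$ clipped to $[-\sqrt B,\sqrt B]$. Use $0$ if $s=0$.

**Theorem 2.4** (Repair). *Under the clipped rule, every model with $\mathcal L\le m_d+\epsilon$, where $C\le d\le\infty$, satisfies $\mathcal E=O(\sqrt\eta)$.*

### 2.4 Conclusion

BN and WD certify NC at inference, but the loss gap must be smaller than in training by a factor $n/B$, the number of batches in an epoch. WD sets the critical gap through $R$, which vanishes at both ends of the range of $\lambda$. The factor $n/B$ comes from the inference rule, and the clipped rule removes it.

## 3 Limitations and Future Work

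- Our results concern what the loss can certify. We do not claim that gradient methods find the examples, and we report no experiments.
- As in the layer-peeled model of Pan and Cao, there are no biases, no stabilizer in BN, and no cost on the earlier layers. A bound on the activations could exclude the examples.
- We have not optimized the exponent $1/4$ or the constants in the error terms. At fixed width we determine only the order of the threshold.

## A Comparison with Other Theoretical Works

| | BN | Near-optimal loss | Different statistics at inference |
|---|---|---|---|
| Lu and Steinerberger; Zhu et al. | | | |
| Ergen and Pilanci | ✓ | | |
| Súkeník et al. | | ✓ | |
| Pan and Cao | ✓ | ✓ | |
| This work | ✓ | ✓ | ✓ |

## B Proofs

Write $\mathbb E_j$ for expectation conditional on $j\in S$, an event of probability $B/n$. We often use the following sampling fact. If a vector has entries $O(1)$, its averages over $S$ and over $[n]$ differ by $O(B^{-1/2})$ in $L^2$, under both $\mathbb E$ and $\mathbb E_j$.

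Since our measures are bounded, we may assume that $\eta$ is smaller than a suitable constant in every claim involving $\eta$.

### B.1 Proof of Theorem 2.1

Let $\mathbf 1_j\in\mathbb R^n$ be the indicator of sample $j$. If $j\in S$, then $\mathbf 1_j^S$ equals $\sqrt{|S|-1}$ at $j$ and $-1/\sqrt{|S|-1}$ elsewhere. As $M\to\infty$,
$$(x\pm M\mathbf 1_j)^S=x^S\quad(j\notin S),\qquad (x\pm M\mathbf 1_j)^S\to\pm\mathbf 1_j^S\quad(j\in S).\tag{1}$$

**(a)** Add $M\mathbf 1_j$ to every channel. Batches that avoid $j$ are unchanged. On the other batches, the logits tend to $A\,\mathbf 1_j^S(i)$, where $A=\sum_ka_k$ has norm at most $P/\lambda$. We have $\mathrm{CE}(z,c)\le\log C+\sqrt2\|z\|$, and the batch average of $|\mathbf 1_j^S|$ is at most $2/\sqrt B$. This gives the loss bound for large $M$.

The inference features tend to $\gamma\,\mathbf 1_j^{[n]}(i)$, which is the same nonzero vector for all $i\ne j$. In each channel, the within-class fraction of the variance tends to $\frac{1-1/N}{1-1/n}=\frac{n-C}{n-1}$. Nonconstant affine maps preserve these fractions, and $V$ is a weighted average of them.

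**(b)** For $t\in(0,1]$, define the *$t$-twin* as follows. Keep the original channels, multiplying $(\gamma_k,W_k)$ by $\sqrt{1-t}$. For each $k$, add the $2n$ channels $x_k\pm M\mathbf 1_j$, $j\in[n]$, each with parameters
$$\sqrt{\frac{t}{2(n-B)}}\;(\gamma_k,W_k).$$
The new penalty is $P+tPB/(n-B)$.

Fix a batch $S$ and let $M\to\infty$. By (1), the copies with $j\in S$ cancel in pairs. The $2(n-B)$ copies with $j\notin S$ contribute $t\,a_kx_k^S$ in total. Hence the training logits converge to the original ones.

At inference, the contributions of all copies to the logits cancel in the limit. The inner products of the features tend to
$$(1-t)\,h_i\cdot h_{i'}+\frac{tn}{n-B}\|\gamma\|^2\times\begin{cases}1,&i=i',\\-1/(n-1),&i\ne i'.\end{cases}\tag{2}$$

Now take $t=1$ and discard the original channels. For each $c\in[C]$, add a channel equal to the indicator of $\pi^{-1}(c)$, with gain $\rho$ and classifier column $\rho e_c$. At inference, these channels give sample $i$ a positive logit for $\pi(i)$ and nonpositive logits for the other labels. Choose $\rho>0$ small, and then $M$ large. ∎

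### B.2 Proof of Lemma 2.1

We start with a second-moment inequality.

**Lemma B.1.** *Let $Y$ be the sum of numbers $w_i\in[0,1]$ over a uniformly random subset of fixed size. Then $\mathbb E\frac Y{1+Y}\ge\frac{\mathbb EY}{2+\mathbb EY}$.*

*Proof.* The inclusion indicators are negatively correlated, so $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. Combine this with the Cauchy–Schwarz bound $(\mathbb EY)^2\le\mathbb E\frac Y{1+Y}\cdot\mathbb E[Y(1+Y)]$. ∎

*Proof of Lemma 2.1.* We take $\delta_0$ small. In particular $B\ge\max\{4,C\}$. The hypotheses give
$$|f(i)|\le\sqrt C,\qquad \|f\|\ge1-\delta,\qquad \mathbb E\|x^S-f\|_S^2\le2\delta.\tag{3}$$
There are two classes $c_+,c_-$ with $f(c_+)-f(c_-)\ge1/2$. Draw $S$, then draw distinct $j,l\in S$ uniformly, and put
$$\Delta^2=(x^S(j)-f(j))^2+(x^S(l)-f(l))^2+\|x^S-f\|_S^2 .$$
Then $\mathbb E\Delta^2\le6\delta$. The event $(y_j,y_l)=(c_+,c_-)$ has probability at least $C^{-2}$. We can therefore fix such a pair with $\mathbb E[\Delta^2\mid j,l]\le6C^2\delta$. We condition on this pair from now on.

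Some batch has $\Delta\le1/8$, so $x(j)>x(l)$. Make the increasing affine change for which $x(j)=f(j)$ and $x(l)=f(l)$.

On any batch with $\Delta\le1/8$, evaluate $x=\bar x_S+\sigma_S(x)x^S$ at $j$ and $l$. Subtracting the two equations gives $\sigma_S(x)=1+O(\Delta)$, and then either equation gives $\bar x_S=O(\Delta)$. Hence $\|x-f\|_S=O(\Delta)$ on such batches. It follows that
$$\mathbb E\big[\min\{1,\|x-f\|_S^2\}\mid j,l\big]=O(\delta).$$

Let $w_i=\min\{(x(i)-f(i))^2/B,1\}$ and $Y=\sum_{i\in S}w_i$. Then $w_j=w_l=0$ and $Y/(1+Y)\le\min\{1,\|x-f\|_S^2\}$. Lemma B.1, applied to $S\setminus\{j,l\}$, gives
$$\frac{B-2}{n-2}\sum_iw_i=O(\delta).$$
Since $\frac{B-2}{n-2}\ge\frac B{2n}$, the lemma follows. ∎

The next lemma describes the effect of a single entry.

**Lemma B.2.** *Let $x$ be normalized as in Lemma 2.1. Put $\xi=\delta^{1/4}$ and $J=\{i:|x(i)-f(i)|>\sqrt B/\xi\}$. Given any $j\in[n]$, let $\tilde x$ be $x$ with its $j$-th entry reset to $f(j)$.*

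1. *If $J=\emptyset$, then $\|x^{[n]}-f\|=O(\xi)$.*
2. *$\mathbb E_j\|\tilde x^S-f\|_S=O(\xi)$.*
3. *If $j\in J$, then $\mathbb E_j\,\frac1B\sum_{i\in S}|x^S(i)|=O(\xi)$.*

*Proof.* Lemma 2.1 gives
$$|J|=O(\delta n/B),\qquad \frac1n\sum_{i\notin J}(x(i)-f(i))^2=O(\delta/\xi^2)=O(\xi^2).$$
For any vector $u$ and any $S$, the identity $u-u^S=\bar u_S+(\sigma_S(u)-1)u^S$ implies
$$\|u^S-f\|_S\le3\|u-f\|_S+|\bar f_S|+|\sigma_S(f)-1|.\tag{4}$$
Taking $u=x$ and $S=[n]$ proves part 1.

Now let $u$ equal $f$ on $J\cup\{j\}$ and $x$ elsewhere. Given $j\in S$, every other sample belongs to $S$ with probability at most $B/n$. Hence $\mathbb E_j\|u-f\|_S^2=O(\xi^2)$. Also $\tilde x=u$ on $S$ except with probability $O(\delta)$. The quantities in parts 2 and 3 are bounded, so we may ignore this event. Part 2 follows from (4), (3) and the sampling fact.

For part 3, write $x=u+M\mathbf 1_j$ on $S$, where $|M|>\sqrt B/\xi$. Then $\sigma_S(M\mathbf 1_j)\ge1/(\sqrt2\,\xi)$, and so
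$$\|x^S-\operatorname{sign}(M)\mathbf 1_j^S\|_S\le\frac{2\sigma_S(u)}{\sigma_S(M\mathbf 1_j)}\le3\xi\,\sigma_S(u).$$
Finally, $\mathbb E_j\sigma_S(u)=O(1)$, and the batch average of $|\mathbf 1_j^S|$ is at most $2/\sqrt B=O(\xi)$. ∎

### B.3 Consequences of Near-Optimal Loss

Let $\Pi$ be the projection of $\mathbb R^C$ onto vectors with sum zero, and let $v_c=\Pi e_c$. By the choice of $\tau$,
$$q_c:=\operatorname{softmax}(\tau v_c)=e_c-\mu v_c .$$
Let $m_*$ be the entropy of $q_c$. Expanding the definitions gives
$$\mathrm{CE}(z,c)=m_*-\mu\,v_c\cdot z+\mathrm{KL}(q_c\,\|\operatorname{softmax}z).\tag{5}$$
In particular, $\mathrm{CE}(\tau v_c,c)=m_*-R$.

To each channel we attach a weight, a target and a defect:
$$p_k=\lambda\|a_k\|,\qquad f_k(i)=\sqrt C\,\frac{a_k\cdot v_{y_i}}{\|a_k\|},\qquad \delta_k=1-\mathbb E\langle f_k,x_k^S\rangle_S .$$
We set $f_k=0$ if $a_k=0$. Each $f_k$ is constant on classes, has mean zero, and satisfies $\|f_k\|\le1$. Hence $\delta_k\ge0$. Averaging (5) over $S$ and $i\in S$ writes the loss as a sum of three nonnegative terms:
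$$\mathcal L-m_*=\mathbb E\,\mathrm{KL}+\frac\lambda2\sum_k(|\gamma_k|-\|W_k\|)^2+\sum_kp_k\delta_k.\tag{6}$$

**Lemma B.3.** *For $C\le d\le\infty$ we have $m_*\le m_d\le m_*+O(1/B)$. If $\mathcal L\le m_d+\epsilon$, each of the three terms in (6) is $O(\eta)$, and*
$$\sum_kp_k=R+O(\sqrt\eta),\qquad P=R+O(\sqrt\eta),\qquad \sum_k|\lambda\gamma_k^2-p_k|=O(\sqrt\eta),\tag{7}$$
$$\sum_k\Pi a_k\,f_k(i)=\tau v_{y_i}+O(\sqrt\eta)\quad\text{for every }i.\tag{8}$$

*Proof.* For the upper bound on $m_d$, use $C$ channels with $a_k=\tau\frac{\sqrt{C-1}}Cv_k$, $|\gamma_k|=\|W_k\|$ and $x_k=f_k$. Then $\|f_k\|=1$ and $\sum_ka_kf_k(i)=\tau v_{y_i}$.

Put $s=\sigma_S(f_k)^2$. The sampling fact gives $\mathbb Es=1-O(1/B)$ and $\mathbb E(s-1)^2=O(1/B)$. Since $\sqrt s\ge1+\frac{s-1}2-\frac{(s-1)^2}2$, we get $\delta_k=1-\mathbb E\sqrt s=O(1/B)$. The KL term in (5) is $O(\|z-\tau v_c\|^2)$, and $\mathbb E\|x_k^S-f_k\|_S^2\le2\delta_k$. So the right side of (6) is $O(1/B)$ for this model.

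Now let $\mathcal L\le m_d+\epsilon$, so that each term in (6) is $O(\eta)$. The KL term is a convex function of $\Pi z$ that vanishes at $\tau v_c$ and has positive definite Hessian there. It is therefore at least a constant times $\min\{\rho,\rho^2\}$, where $\rho=\|\Pi z-\tau v_c\|$. Averaging over $S$ and $i\in S$ gives
$$\mathbb E\|\Pi z^S(i)-\tau v_{y_i}\|=O(\sqrt\eta).\tag{9}$$
Thus $\sum_kp_k(1-\delta_k)=\mu\,\mathbb E[v_{y_i}\cdot z^S(i)]=R+O(\sqrt\eta)$. This gives the first two estimates in (7). The third follows from Cauchy–Schwarz and the middle term of (6).

Replacing each $x_k^S$ by $f_k$ in (9) costs at most $\sum_k\|a_k\|\sqrt{2\delta_k}=O(\sqrt\eta)$. Each class has probability $1/C$, so (8) follows. ∎

**Lemma B.4.** *Take a near-optimal model as in Lemma B.3. Suppose inference outputs $\gamma_ku_k$ in channel $k$, where $\|u_k\|=O(1)$. Put $D=\sum_kp_k\|u_k-f_k\|$. Then $\mathcal E=O(D+\sqrt\eta)$.*

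*Proof.* By (8), the projected logits differ from $\tau v_{y_i}$ by $O(D+\sqrt\eta)$ on average. A misclassification requires a difference of at least $\tau/\sqrt2$. This bounds the error rate.

For the other measures, center each $u_k$, which does not increase $D$. Let $G_{ij}=\lambda h_i\cdot h_j$ and $T_{ij}=\mu\tau\,v_{y_i}\cdot v_{y_j}$. Thus $T_{ij}$ equals $R$ within a class and $-R/(C-1)$ across classes. By (8), $\sum_kp_kf_k(i)f_k(j)=T_{ij}+O(\sqrt\eta)$. Together with (7) and Cauchy–Schwarz in each channel, this gives
$$\frac1{n^2}\sum_{i,j}|G_{ij}-T_{ij}|+\frac1n\sum_i|G_{ii}-R|=O(D+\sqrt\eta).\tag{10}$$
The cosine is a bounded function of $(G_{ij},G_{ii},G_{jj})$ and is Lipschitz near $(T_{ij},R,R)$. So (10) bounds the intra-class and inter-class errors. It also bounds $V$, because $1-V$ is the same-class average of $G_{ij}$ divided by the average of $G_{ii}$.

When $a_k\neq0$, the $k$-th coordinate of $\sqrt C\dot w_{y_i}$ is $\operatorname{sign}(\gamma_k)\|W_k\|f_k(i)$. Channels with $a_k=0$ are controlled by the middle term of (6). Hence the average of $\|h_i-\sqrt C\dot w_{y_i}\|^2$ is $O(D+\sqrt\eta)$. By (10), $\lambda\|\tilde h_c\|^2=R+O(D+\sqrt\eta)$. These two estimates bound $1-\cos(\dot w_c,\tilde h_c)$. ∎

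**Three kinds of channels.** Put $\xi_k=(\delta_k+1/B)^{1/4}$. Lemma B.3 and Hölder's inequality give
$$\sum_kp_k\xi_k^{\,s}=O(\eta^{s/4})\qquad(1\le s\le4).\tag{11}$$
Call channel $k$ *irregular* if $\xi_k^4>\delta_0$. Irregular channels have total weight $O(\eta)$. Normalize every other channel as in Lemma 2.1 with $\delta=\xi_k^4$, and let $J_k$ be its set from Lemma B.2. Call it *clean* if $J_k$ is empty and *corrupted* otherwise.

Let $Q$ be the total weight of the corrupted channels. For standard inference, part 1 of Lemma B.2 and (11) give
$$D\le2Q+O(\eta^{1/4}).\tag{12}$$

### B.4 Proof of Theorem 2.2

Let $l$ be a corrupted channel and pick $j\in J_l$. In every channel $k$ that is not irregular, reset the $j$-th entry to $f_k(j)$. Call the new training logits $\tilde z$. The width and penalty are unchanged, and so are all batches that avoid $j$. Therefore
$$\epsilon\ge\frac Bn\big(\mathbb E_jF_S(z)-\mathbb E_jF_S(\tilde z)\big).$$

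Cross-entropy is a Lipschitz function of $\Pi z$. By part 2 of Lemma B.2, (8) and (11),
$$\mathbb E_jF_S(\tilde z)\le m_*-R+O(\eta^{1/4}).$$

On the other hand, (5) gives $F_S(z)\ge m_*-\sum_kp_k\langle f_k,x_k^S\rangle_S$. For every $k$ we have $\mathbb E_j\langle f_k,x_k^S\rangle_S\le\mathbb E_j\|f_k\|_S\le\sqrt{1+C/B}$. For $k=l$, part 3 of Lemma B.2 improves this to $O(\xi_l)$. By (7) and (11),
$$\mathbb E_jF_S(z)\ge m_*-R+p_l-O(\eta^{1/4}).$$
Hence $p_l\le n\epsilon/B+O(\eta^{1/4})$. Sum over at most $d$ corrupted channels, and apply (12) and Lemma B.4.

For the converse, take a model with $\gamma\ne0$ whose loss is sufficiently close to $m_d\le\log C$. Its penalty is $O(1)$. Apply Theorem 2.1(a) with $\zeta=1/N$. The changed sample occurs in at most a fraction $1/N$ of the pairs defining $\mathit{inter}_{c,c'}$. So $\mathit{inter}_{c,c'}\ge(1-1/N)^2-1/N\ge1-3/N$. ∎

### B.5 Proof of Theorem 2.3

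To remove the factor $d$, we charge each channel separately. We use the dual optimum of the mini-batch problem, which we do not need to compute.

**Lemma B.5.** *There are vectors $r^S(i)\in\mathbb R^C$ of norm at most $\sqrt2$ with the following properties.*

1. *$\mathbb E\langle a\cdot r^S,x^S\rangle_S\le\lambda\|a\|$ for all $a\in\mathbb R^C$ and $x\in\mathbb R^n$.*
2. *Every model satisfies $\mathcal L-m_\infty\ge\sum_k\big(p_k-\mathbb E\langle a_k\cdot r^S,x_k^S\rangle_S\big)$.*
3. *$\mathbb E_j\|r^S-\mu v_y\|_S^2=O(1/B)$ for every $j$, where $v_y(i)=v_{y_i}$.*

*Proof.* Work in the finite-dimensional space of arrays $z=(z^S(i))$. Let $\mathcal K$ be the closed convex hull of the arrays $(a\,x^S(i))$ with $\|a\|\le1$. This set is compact. Minimize $\mathbb EF_S(z)+\lambda s$ over the closed convex cone $\{(z,s):s\ge0,\ z\in s\mathcal K\}$. The minimum is attained because $F_S\ge0$.

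Every model gives a feasible point $(z,\sum_k\|a_k\|)$ of value at most $\mathcal L$. Conversely, for feasible $(z,s)$, the array $z$ is a limit of logits of models with $|\gamma_k|=\|W_k\|$ and penalty at most $\lambda s$. So the minimum is $m_\infty$.

Consider the permutations of the samples that map classes onto classes. They act on arrays by permuting batches, samples and logit coordinates, and they preserve the problem. By averaging, choose an invariant minimizer $(z_\circ,s_\circ)$. Set $r^S(i)=e_{y_i}-\operatorname{softmax}z_\circ^S(i)$, the negative gradient of the cross-entropy.

First-order optimality on a cone gives $\mathbb E\langle r^S,z^S\rangle_S\le\lambda s$ for all feasible $(z,s)$, with equality at the minimizer. This proves part 1. Convexity then gives $\mathbb EF_S(z)\ge m_\infty-\mathbb E\langle r^S,z^S\rangle_S$, which proves part 2.

Defects are nonnegative, so $\mu\,\mathbb E\langle v_y,z^S\rangle_S\le\lambda s$ on the whole cone. By (5), the average KL term at $z_\circ$ is at most $m_\infty-m_*=O(1/B)$. Since $r^S(i)-\mu v_{y_i}=q_{y_i}-\operatorname{softmax}z_\circ^S(i)$, Pinsker's inequality gives $\mathbb E\|r^S-\mu v_y\|_S^2=O(1/B)$.

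The symmetry group is transitive on samples. Hence the conditional expectation in part 3 does not depend on $j$, and so equals the unconditional one. ∎

**Upper bounds.** Let $k$ be corrupted, pick $j\in J_k$, and let $\tilde x_k$ be $x_k$ with that entry reset. Put $g^S=a_k\cdot r^S/p_k$. Its entries are $O(1)$, and $\mathbb E_j\|g^S-f_k\|_S=O(B^{-1/2})$ by part 3 of Lemma B.5. Applying part 1 to $\tilde x_k$ gives
$$1-\mathbb E\langle g^S,x_k^S\rangle_S\ \ge\ \mathbb E\langle g^S,\tilde x_k^S-x_k^S\rangle_S\ =\ \frac Bn\,\mathbb E_j\langle g^S,\tilde x_k^S-x_k^S\rangle_S .$$
By Lemma B.2 and (3),
$$\mathbb E_j\langle g^S,\tilde x_k^S\rangle_S=\mathbb E_j\|f_k\|_S^2+O(\xi_k)=1+O(\xi_k),\qquad \mathbb E_j\langle g^S,x_k^S\rangle_S=O(\xi_k).$$
So channel $k$ contributes at least $\frac Bnp_k(1-O(\xi_k))$ to the sum in part 2 of Lemma B.5. All terms of that sum are nonnegative. By (11),
$$Q\le n\epsilon/B+O(\eta^{1/4}).$$
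Since also $Q\le R+O(\sqrt\eta)$, we have $Q\le\theta R+O(\eta^{1/4})$. The bound on $\mathcal E$ follows from (12) and Lemma B.4.

The within-class variance of $x_k^{[n]}$ is at most $1$, and it is $O(\xi_k^2)$ for a clean channel. By (7) and (11), $\lambda$ times the within-class variance of the features is at most $Q+O(\sqrt\eta)$. Constant channels are irregular, so $\lambda$ times the total variance is $R+O(\sqrt\eta)$. Hence $V\le\theta+O(\eta^{1/4})$.

**Lower bounds.** If $B>n/2$, then $\theta=O(\eta)$ and there is nothing to prove. Otherwise, start from a model with loss at most $m_\infty+\epsilon^2B/n$. It satisfies (7). By the upper bound just proved, it also satisfies (10) with right side $O(\eta^{1/4})$. Take its $t$-twin with
$$t=\min\Big\{1,\ \frac{(1-2\epsilon)\,\epsilon\,(n-B)}{BP}\Big\}=\theta+O(\sqrt\eta).$$
As $M\to\infty$, the loss of the twin tends to at most $m_\infty+\epsilon-\epsilon^2$. So its gap is below $\epsilon$ for large $M$.

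The copies carry at least a fraction $t$ of the variance. Hence, in the limit,
$$V\ge t\,\frac{n-C}{n-1}\ge t-\frac CB .$$

Let $\kappa=n/(n-B)\in[1,2]$. By (2) and (10), the off-diagonal same-class entries of the twin's matrix $G$ equal $(1-t)R$, and its diagonal entries equal $(1-t+\kappa t)R$. Both hold up to average absolute error $O(\eta^{1/4})$. Diagonal pairs make up a fraction $1/N\le C/B$ of the pairs in a class. Arguing as in Lemma B.4,
$$\mathit{intra}_c\le\frac{1-t}{1-t+\kappa t}+O(\eta^{1/4})\le1-t+O(\eta^{1/4}).$$
Both estimates persist for sufficiently large finite $M$. ∎

### B.6 Proof of Theorem 2.4

Let $u$ be the output of the clipped rule on a channel $x$. The variable $Y=\|u\|_S^2$ is a sum of terms in $[0,1]$. By the choice of $s$, we have $Y\le1$ with probability at least $1/2$. Thus $\mathbb E\frac Y{1+Y}\le\frac34$, and Lemma B.1 gives $\|u\|^2=\mathbb EY\le6$.

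Now let the channel be clean or corrupted, with target $f$ and $\delta=\xi_k^4$. The rule is invariant under increasing affine changes, so we may normalize $x$ as in Lemma 2.1. That lemma gives $\mathbb E\min\{1,\|x-f\|_S^2\}=O(\delta)$.

Take $\delta_0$ small enough. By Markov's inequality and the sampling fact, the three numbers $\|x-f\|_S$, $|\bar f_S|$ and $|\|f\|_S-1|$ are simultaneously $O(\sqrt\delta)$ with probability greater than $1/2$. Hence the medians satisfy $b=O(\sqrt\delta)$ and $s=1+O(\sqrt\delta)$.

Clipping is a contraction that fixes $f(i)$, because $|f(i)|\le\sqrt C\le\sqrt B$. Therefore
$$(u(i)-f(i))^2=O\big(\min\{(x(i)-f(i))^2,B\}+\delta\big).$$
By Lemma 2.1, $\|u-f\|=O(\xi_k^2)$. Irregular channels contribute $O(\eta)$ to $D$, so (11) gives $D=O(\sqrt\eta)$. Lemma B.4 completes the proof. ∎
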